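\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\Ltwoe}{\boldsymbol{\rm L}_{2e}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{On a causality obstruction to exact output consensus of heterogeneous dynamical networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work studies diffusively coupled networks in which adjacent subsystems satisfy a pairwise incremental passivity inequality with a constant bias. With enough connectivity, such networks are known to reach output consensus up to an additive residual. We ask whether the residual can be removed by a correction of bounded energy at each node. For every positive passivity index and every positive bias, we construct smooth, causal, time-varying subsystems for which no well-posed causal correction removes it, whatever the connected graph and the finite consensus gain. We then show that the obstruction is causality. For a positive index and a finite horizon, the residual can always be removed if the corrections may process their inputs in $N$ batches. On complete graphs with equal weights, the best gain that can be guaranteed grows like $\sqrt N$, and we determine its leading constant.
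\end{abstract}

\end{frontmatter}

\section{Introduction}
Passivity allows the consensus of a network to be deduced from properties of its subsystems and of its graph, see, e.g., \cite{chopra2006,arcak2007}. In the input-output setting, \cite{scardovi2010} considered identical incrementally output-feedback passive subsystems. They showed that, under strong enough coupling, the disagreement of the outputs is at most a constant multiple of the disagreement of the external inputs. We call this property exact consensus.

Non-identical subsystems were treated in \cite{franci2011,alekajbaf2015,su2024}. In particular, \cite{su2024} imposed an incremental passivity inequality, with an index and a constant bias, on each subsystem and on each adjacent pair. Their consensus estimate has the same form as the homogeneous one, except for an additive residual produced by the bias. Later results on nonlinear couplings also carry a residual and attribute it to transients \citep{su2025,su2026}. For example, the bias of the Goodwin oscillators in \cite{su2026} is the energy of the mismatch between their initial states.

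This interpretation suggests an improvement of \cite{su2024}. If the residual is a transient, then a correction of bounded energy at each node, such as one that cancels the effect of an initial state, should restore exact consensus. Classical results point the same way. By the theorem of \cite{kirszbraun1934} and its extensions \citep{grunbaum1968,minty1970}, a map between Hilbert spaces that is nonexpansive up to a bias lies at bounded distance from a nonexpansive map. The counterexamples to such approximation that we are aware of use Banach spaces that are not Hilbert spaces \citep{benyamini2000,naor2015}. These results, however, do not take causality into account. We show that with causality the improvement is impossible.

This work makes two contributions: 1) Causal subsystems are constructed that satisfy the hypotheses of \cite{su2024}, with any positive index and an arbitrarily small bias, but admit no well-posed causal correction achieving exact consensus on any connected graph. This remains true if the size of the correction may grow more slowly than every power of the input norm. The networks of \cite{su2024} therefore cannot all be obtained as bounded perturbations of well-posed causal networks of the type in \cite{scardovi2010}. 2) For a positive index and a finite horizon, a bounded correction is shown to exist whenever causality is required at only $N$ instants. On complete graphs with equal weights, its gain is optimal in the worst case up to the factor $1+1/\sqrt N$.

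\section{Preliminaries}
\subsection{Notation}
The Euclidean norm and the cardinality of a set are both written $|\cdot|$, and $\mathbf 1_n$ is the vector of $n$ ones. The space $\Ltwoe$ consists of the signals on $[0,\infty)$ that are square integrable on bounded intervals. The operator $P_T$ sets a signal to zero after time $T$, while $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ are the inner product and norm over $[0,T]$.

Let $\Hs$ be the Hilbert space of scalar square integrable signals supported in $[0,1]$, with norm $\|\cdot\|$, and let $e_0\in\Hs$ be the indicator of $[0,1]$. An operator $H$ is causal if $P_THP_T=P_TH$ for all $T$. When a causal $H$ on $\Ltwoe$ is regarded as an operator on $\Hs$, we mean $P_1H$.

Throughout, $\Ts$ is a subset of $(0,1]$ that contains $1$. An operator $G$ on $\Hs$ is \emph{$\Ts$-causal} if $P_TGP_T=P_TG$ for all $T\in\Ts$. The case $\Ts=(0,1]$ is ordinary causality. If $|\Ts|=N$, then $G$ processes its input in $N$ batches and may look ahead within each batch. The Lipschitz constant of $G$ is $\Lip(G)\in[0,\infty]$. We call $G$ \emph{slowly growing} if
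\[
\sup_{u\in\Hs}\frac{\|Gu\|}{(1+\|u\|)^{\kappa}}<\infty,\quad\forall\kappa>0 .
\]

\subsection{Graph Theory}
All graphs $\mathcal G=(\mathcal N,\mathcal E)$ are undirected and connected, with $n\ge2$ nodes and positive edge weights. Let $D$ be an incidence matrix and $\Psi$ the diagonal matrix of the weights. The weighted Laplacian is $L=D\Psi D^\top$, and $\mu_2>0$ is its second smallest eigenvalue. The projection $\Pi=I-\frac1n\mathbf 1_n\mathbf 1_n^\top$ satisfies
\begin{equation}\label{eq:pairs}
|\Pi x|^2=\frac1n\sum_{i<j}|x_i-x_j|^2 .
\end{equation}
The seminorms $|\Pi x|$ and $|D^\top x|$ are equivalent, and they are proportional on a complete graph.

\subsection{Passivity}
\begin{defn}
A causal operator $H$ is $\gamma$-incrementally output-feedback passive (OFP) with bias $b\ge0$ if, for all $u,v$ and $T$,
\[
\langle Hu-Hv,u-v\rangle_T\ge\gamma\|Hu-Hv\|_T^2-b .
\]
\end{defn}
We use the standard scattering transformation, see, e.g., \cite{vanwaarde2021}. Given $\gamma,\lambda>0$ and signals $u,y$, put
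\begin{equation}\label{eq:scat}
c=\frac1{2(\gamma+\lambda)},\quad r=u+\lambda y,\quad z=\frac yc-r .
\end{equation}
Expanding the squares gives
\begin{equation}\label{eq:id}
\langle y,u\rangle_T-\gamma\|y\|_T^2=\frac c2\left(\|r\|_T^2-\|z\|_T^2\right).
\end{equation}
When $I+\mu H$ is invertible, $H^{[\mu]}:=H(I+\mu H)^{-1}$ denotes $H$ under negative feedback with gain $\mu$. We also use the Kirszbraun--Valentine theorem \citep{kirszbraun1934,valentine1945}: a nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.

\subsection*{Problem Formulation}
The network consists of causal subsystems $H_i:\Ltwoe\to\Ltwoe$ coupled by
\begin{equation}\label{eq:net}
y_i=H_iu_i,\quad i\in\mathcal N,\qquad U=W-LY,
\end{equation}
where $U$, $Y$ and $W$ stack the inputs, the outputs and the external signals. The hypotheses of \cite{su2024}, written with a common index and bias, are as follows.
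\begin{assum}\label{as}
There are $\gamma\in\mathbb R$ and $b\ge0$ such that, whenever $(i,j)\in\mathcal E$ or $i=j$,
\[
\langle H_iu-H_jv,u-v\rangle_T\ge\gamma\|H_iu-H_jv\|_T^2-b
\]
for all $u,v\in\Ltwoe$ and $T\ge0$.
\end{assum}
Let $\alpha$ be the least weight and $\lambda_2$ the second smallest eigenvalue of $DD^\top$. The main theorem of \cite{su2024} states that, if $\gamma+\alpha\lambda_2>0$, there are $\rho$ and $\varepsilon$ with
\begin{equation}\label{eq:aim}
\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\varepsilon
\end{equation}
for all solutions and all $T$. We consider the most favourable case $\gamma>0$, in which \eqref{eq:aim} holds on every graph. The question is whether $\varepsilon$ can be made zero, even on the horizon $[0,1]$ alone, by modifying the subsystems.

\begin{defn}\label{def:corr}
A \emph{$\Ts$-causal correction} of \eqref{eq:net} is a family of $\Ts$-causal operators $\tilde H_1,\dots,\tilde H_n$ on $\Hs$ such that:
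\begin{itemize}
\item[(C1)] each $\tilde H_i-H_i$ is slowly growing;
\item[(C2)] for all $\mu>0$, each $I+\mu\tilde H_i$ is a bijection with a $\Ts$-causal, locally Lipschitz inverse;
\item[(C3)] the network \eqref{eq:net}, with $\tilde H_i$ in place of $H_i$, has a solution for every $W\in\Hs^n$.
\end{itemize}
The correction is \emph{bounded} if $\sup_{i,u}\|\tilde H_iu-H_iu\|<\infty$. It achieves \emph{exact consensus with gain $\rho<\infty$} if all its solutions satisfy \eqref{eq:aim} with $\varepsilon=0$ for all $T\in\Ts$.
\end{defn}
Conditions (C2) and (C3) are what we mean by well-posedness, cf.\ \cite{willems1971}. The corrected subsystems need not be passive.

\begin{rem}\label{rem:het}
Taking $u=v$ in Assumption \ref{as} with $\gamma>0$ gives $\|H_iu-H_ju\|_T^2\le b/\gamma$ on every edge. Replacing all subsystems by $H_1$ is thus a bounded modification that makes the network homogeneous. The difficulty lies in the bias that remains.
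\end{rem}

\section{Main Result}
Three lemmas are needed. The first turns exact consensus on an arbitrary graph into a property of a single subsystem.

\begin{lem}\label{lem:nec}
If a $\Ts$-causal correction achieves exact consensus with gain $\rho$, then all $\tilde H_i$ equal one operator $\tilde H$, and $\Lip(\tilde H^{[\mu_2]})\le\rho$.
\end{lem}
\begin{pf}
For $W=\mathbf 1_nw$, a solution exists by (C3) and has $D^\top Y=0$. Hence $U=W$ and $\tilde H_iw=\tilde H_jw$ for all $i,j$.

Let $L\xi=\mu_2\xi$ with $\xi\ne0$, so that $D^\top\xi\ne0$. By (C2),
\[
G:=\tilde H^{[\mu_2]}=\mu_2^{-1}\big(I-(I+\mu_2\tilde H)^{-1}\big)
\]
is locally Lipschitz. Fix $r,h\in\Hs$. The curve $\tau\mapsto G(r+\tau h)$ takes values in a Hilbert space, so it is differentiable almost everywhere and is the integral of its derivative. Suppose it has derivative $\eta$ at $\tau$, and put
\[
r_i=r+(\tau+\delta\xi_i)h,\quad y_i=Gr_i,\quad u_i=r_i-\mu_2y_i .
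\]
Then $y_i=\tilde Hu_i$, so these signals solve the corrected network with $W={\rm col}(r_i)+(L-\mu_2I)Y$. As $\delta\to0$, we have $Y=\mathbf 1_nG(r+\tau h)+\delta\xi\eta+o(\delta)$, and therefore
\begin{align*}
D^\top Y&=\delta(D^\top\xi)\eta+o(\delta),\\
D^\top W&=\delta(D^\top\xi)h+o(\delta).
\end{align*}
Exact consensus at $T=1$ gives $\|\eta\|\le\rho\|h\|$. Integrating over $\tau\in[0,1]$ yields $\|G(r+h)-Gr\|\le\rho\|h\|$. \hfill$\qed$
\end{pf}

The core of the construction is a finite-dimensional map with $N$ stages. It first reads a long vector $x$. Successive inputs $s_1,\dots,s_N$ then select smaller and smaller sets of coordinates, and stage $k$ winds each coordinate that is still selected around a circle at unit speed. Along the last surviving coordinate the output moves at speed close to $\sqrt N$. Suppressing the windings of the early stages on that one coordinate would be cheap, but those stages cannot know which coordinate will survive.

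Fix integers $N\ge1$, $R\ge2$ and a number $a>0$. Let $\Lambda=\{1\}\times\{1,\dots,R\}^{N-1}$ and
\begin{gather*}
A=a\sqrt R,\quad a_k=AR^{(k-N)/2},\quad S=3NaR,\\
\theta=(1+1/R)^{-1/2},\quad \phi_k(t)=a_k\Big(\cos\frac t{a_k},\,\sin\frac t{a_k}\Big).
\end{gather*}
Choose a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$, $\psi(0)=1$ and $|\psi'|\le3$. For $z=(x,s)\in\mathbb R^\Lambda\times\mathbb R^N$, define $f=(f_1,\dots,f_N)$, with $f_k=(f_{k,\ell})_{\ell\in\Lambda}$, by
\begin{equation}\label{eq:f}
f_{k,\ell}(x,s)=\theta\,\phi_k(x_\ell)\prod_{q=1}^k\psi\Big(\frac{s_q}S-\ell_q\Big).
\end{equation}
A map $g$ between the same spaces is \emph{triangular} if each $g_k$ depends only on $x,s_1,\dots,s_k$. The map $f$ is triangular.

\begin{lem}\label{lem:f}
(a) The map $f$ vanishes unless $S/2<s_1<3S/2$. Moreover, $|f|^2\le Na^2R$, and for all $z,z'$
\[
|f(z)-f(z')|^2\le|z-z'|^2+4(N-1)a^2 .
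\]
(b) Given $\delta>0$, let $M=\lceil2A^2/\delta^2\rceil$ and
\[
\mathcal Z=\{0,\delta,\dots,M\delta\}^\Lambda\times S\Lambda,\quad \chi_k=2a_k\sin\frac\delta{2a_k}.
\]
If $g$ is triangular and $|g-f|\le C$ on $\mathcal Z$, then there are $z,z'\in\mathcal Z$ with $|z-z'|=\delta$ and
\[
|g(z)-g(z')|\ge\theta|\chi|-2\delta C/A,
\]
where $\chi=(\chi_1,\dots,\chi_N)$.
\end{lem}
\begin{pf}
(a) Fix $s$. Let $\Lambda_k$ be the set of $\ell$ with $|s_q/S-\ell_q|<\frac12$ for all $q\le k$, and let $\Lambda_{N+1}=\emptyset$. These sets decrease with $k$, and $|\Lambda_k|\le R^{N-k}$. Hence
\[
a_k^2|\Lambda_k|\le A^2,\qquad a_k^2|\Lambda_{k+1}|\le a^2 .
\]
For $\ell\notin\Lambda_k$, the function $f_{k,\ell}$ and its derivatives vanish at $(x,s)$. This gives the first two claims.

Bound $|\phi_k(x_\ell)-\phi_k(x'_\ell)|$ by $|x_\ell-x'_\ell|$ on the disjoint sets $\Lambda_k\setminus\Lambda_{k+1}$, and by $2a_k$ on $\Lambda_{k+1}$. With $\hat f=f/\theta$, this gives
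\[
|\hat f(x,s)-\hat f(x',s)|^2\le|x-x'|^2+4(N-1)a^2 .
\]
The squared Frobenius norm of $\partial\hat f/\partial s$ is everywhere at most $\sum_k9kA^2/S^2\le1/R$. Thus $|\hat f(x',s)-\hat f(x',s')|\le R^{-1/2}|s-s'|$. The last claim follows from the triangle inequality and $(t+R^{-1/2}t')^2\le\theta^{-2}(t^2+t'^2)$.

(b) We average increments, a classical device in lower bounds for Lipschitz extension \citep{johnson1984}. Draw $z=(x,S\ell)$ uniformly from $\mathcal Z$, and let $z^j$ be $z$ with the coordinate $x_\ell$ reset to $j\delta$. Put $e=g-f$, $e_k^j=e_{k,\ell}(z^j)$ and $C_k^2=\Ex|e_k(z)|^2$, so that $\sum_kC_k^2\le C^2$.

By triangularity, the whole vector $e_k(z)$ is determined by $x,\ell_1,\dots,\ell_k$. Given these, $\ell$ is uniform over $R^{N-k}$ values. Hence
\begin{equation}\label{eq:hide}
\frac1{M+1}\,\Ex\sum_{j=0}^M|e_k^j|^2=\Ex|e_{k,\ell}(z)|^2\le\frac{a_k^2}{A^2}C_k^2 .
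\end{equation}
The unit vectors $v_k^j=\phi_k'((j+\frac12)\delta)$ satisfy $|v_k^j-v_k^{j-1}|\le\delta/a_k$ and
\begin{equation}\label{eq:step}
f_{k,\ell}(z^{j+1})-f_{k,\ell}(z^j)=\theta\chi_kv_k^j .
\end{equation}
Summation by parts and the Cauchy--Schwarz inequality give
\[
\Big|\sum_{j=0}^{M-1}\langle e_k^{j+1}-e_k^j,v_k^j\rangle\Big|^2\le\Big(2+\frac{M\delta^2}{a_k^2}\Big)\sum_{j=0}^M|e_k^j|^2 .
\]
We have $M+1\le2M$ and $2a_k^2\le M\delta^2$. By \eqref{eq:hide}, the expectation of the right-hand side is therefore at most $(2M\delta C_k/A)^2$. Together with \eqref{eq:step}, this yields
\begin{multline*}
\frac1M\,\Ex\sum_{j=0}^{M-1}\sum_{k=1}^N\chi_k\big\langle g_{k,\ell}(z^{j+1})-g_{k,\ell}(z^j),v_k^j\big\rangle\\
\ge\theta|\chi|^2-\frac{2\delta}A\sum_k|\chi_k|C_k\ge|\chi|\Big(\theta|\chi|-\frac{2\delta C}A\Big).
\end{multline*}
On the left, each sum over $k$ is at most $|\chi|\,|g(z^{j+1})-g(z^j)|$. Some pair $z^j,z^{j+1}$ thus has the required property, the case $\chi=0$ being trivial. \hfill$\qed$
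\end{pf}

The bias in (a) does not depend on $R$, whereas the effect of the error $C$ in (b) decays like $R^{-1/2}$. We now place all these maps inside one causal operator.

\begin{lem}\label{lem:F}
For every $\sigma>0$ there are a smooth causal operator $F$ on $\Hs$ and a closed subspace $\mathcal X\perp e_0$ with the following properties.
\begin{itemize}
\item[(a)] $Fu$ depends only on the projection of $u$ onto $\mathcal X$, and is orthogonal to $\mathcal X$ and to $e_0$.
\item[(b)] $\|Fu-Fv\|^2\le\|u-v\|^2+3\sigma/4$ for all $u,v$.
\item[(c)] If $G$ is $\Ts$-causal and $G-F-\nu I$ is slowly growing for some $\nu\in\mathbb R$, then $\Lip(G)\ge\sqrt{|\Ts|}$.
\item[(d)] If $G$ is causal, $G-F$ is slowly growing, and $\|Gu-Gv\|^2\le\|u-v\|^2+\tilde\sigma$ for all $u,v$, then $\tilde\sigma\ge\sigma/2$.
\end{itemize}
\end{lem}
\begin{pf}
A \emph{pattern} of length $N$ is a list $I_1,J_1,\dots,I_N,J_N$ of disjoint nondegenerate intervals in $[0,1]$ with rational endpoints, in increasing order. Enumerate all patterns by $m=1,2,\dots$, with lengths $N_m$ and $N_1=2$. Choose $a^{(m)}>0$ so that the numbers $\sigma_m=4(N_m-1)(a^{(m)})^2$ satisfy $\sigma_1=\sigma/2$ and $\sum_{m\ge2}\sigma_m\le\sigma/4$. For each $m$ and each $R\in\{10,10^2,\dots\}$ with $a^{(m)}R\ge m$, let $f^{m,R}$ be the map \eqref{eq:f} with parameters $N_m,R,a^{(m)}$.

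Assign a unit vector of $\Hs$ to every scalar input and output coordinate of $f^{m,R}$, using the intervals of pattern $m$. The vector is supported in $I_1$ for a coordinate of $x$, in $I_k$ for $s_k$, and in $J_k$ for a coordinate of $f_k$. For fixed $m$, the same vector serves for $s_1$ for all $R$. Apart from this, all the vectors are mutually orthogonal and orthogonal to $e_0$. They can be chosen one at a time, since each choice imposes finitely many linear conditions in an infinite-dimensional space.

These vectors define linear isometries $X_{m,R}$ and $Z_{m,R}$ from the input and output spaces of $f^{m,R}$ into $\Hs$. Set
\[
F=\sum_mF^m,\qquad F^mu=\sum_RZ_{m,R}\,f^{m,R}(X_{m,R}^*u).
\]
Let $\mathcal X_m$ be the closed span of the input vectors of pattern $m$, and let $\mathcal X=\bigoplus_m\mathcal X_m$. The term $(m,R)$ vanishes when $\|u\|\le a^{(m)}R$. The sum is thus finite on every ball, and $F$ is smooth. A term supported in $J_k$ depends only on the input on $I_1\cup\dots\cup I_k$, so $F$ is causal. Property (a) holds by construction.

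For (b), fix $m$ and write $N,a$ for its parameters. The intervals $(S/2,3S/2)$ for different $R$ are disjoint, so at most one $R$ contributes to $F^mu$. Let $d_m$ be the projection of $u-v$ onto $\mathcal X_m$. We claim that
\[
\|F^mu-F^mv\|^2\le\|d_m\|^2+\sigma_m .
\]
If at most one value of $R$ contributes to $F^mu$ and $F^mv$ together, this follows from Lemma \ref{lem:f}(a). Otherwise two values $R<R'$ contribute. The $s_1$ coordinates of $u$ and $v$ then differ by at least $(\frac32-\frac9{20})NaR'\ge NaR'$, while $\|F^mu-F^mv\|^2\le2Na^2R'\le(NaR')^2$. This proves the claim, and summing over $m$ gives (b).

For (c), take any $T_1<\dots<T_N$ in $\Ts$ and put $T_0=0$. Fix a pattern $m$ with $I_k,J_k\subset(T_{k-1},T_k)$. The map $g=Z_{m,R}^*GX_{m,R}$ is triangular by $\Ts$-causality, and $\Lip(g)\le\Lip(G)$. By orthogonality,
\[
g-f^{m,R}=Z_{m,R}^*(G-F-\nu I)X_{m,R}.
\]
Apply Lemma \ref{lem:f}(b) with $\delta=a_1/R$, and let $R\to\infty$ with $m$ fixed. The points of $\mathcal Z$ have norm bounded by a fixed power of $R$. Slow growth therefore allows $C=O(R^{1/4})$, so that $C/A\to0$. Since $\theta\to1$ and $\chi_k/\delta\to1$ for each $k$, we obtain $\Lip(G)\ge\sqrt N$. This holds for every finite $N\le|\Ts|$.

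For (d), argue in the same way with $m=1$ and $\delta=\pi a$, where $a=a^{(1)}$. Now $a_1=a$, $\chi_1=2a$ and $\chi_2\to\delta$. In the limit, $\delta^2+\tilde\sigma\ge\delta^2+4a^2=\delta^2+\sigma/2$. \hfill$\qed$
\end{pf}

When $b=0$, the estimate of \cite{su2024} holds with $\varepsilon=0$, as in \cite{scardovi2010}. The following theorem shows that an arbitrarily small bias can put this conclusion beyond the reach of every causal correction.

\begin{thm}\label{thm:lower}
Let $\gamma,b,\lambda>0$. There are distinct causal subsystems $H_1,H_2,\dots$, smooth on every finite horizon, such that the following hold on every graph.
\begin{itemize}
\item[(i)] Assumption \ref{as} holds with $\gamma$ and $b$. The $H_i$ satisfy (C2), and \eqref{eq:net} has a unique solution, which depends causally on $W$.
\item[(ii)] If a $\Ts$-causal correction achieves exact consensus with gain $\rho$, then
\begin{equation}\label{eq:lower}
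\rho\ge\frac{2(\gamma+\lambda)}{(2\gamma+\lambda+\mu_2)^2}\sqrt{|\Ts|}.
\end{equation}
In particular, no causal correction achieves exact consensus.
\item[(iii)] Suppose that a subsystem of a causal correction is $\tilde\gamma$-incrementally OFP with bias $\tilde b$, for some $\tilde\gamma\in\mathbb R$. Then $\tilde b>0$. If $\tilde\gamma\ge\gamma$, then $\tilde b\ge b/2$.
\end{itemize}
\end{thm}
\begin{pf}
Let $c$ be as in \eqref{eq:scat}, and take $F$ from Lemma \ref{lem:F} with $\sigma=2b/c$. Put $p_\mu=1/(2\gamma+\lambda+\mu)$, so that $p_\lambda=c$. On $\Ltwoe$ define
\[
F_ir=FP_1r+\frac{\sqrt\sigma}{2i}e_0,\quad H_iu=p_0\Big(u+F_i\Big(\frac{p_0u}c\Big)\Big).
\]

(i) Apply Lemma \ref{lem:F}(a),(b) to the truncated inputs. By causality, for all $i,j,r,r'$ and $T$,
\begin{equation}\label{eq:Fi}
\|F_ir-F_jr'\|_T^2\le\|r-r'\|_T^2+\sigma .
\end{equation}
By Lemma \ref{lem:F}(a), the value of $F_i$ does not change when linear combinations of values of the $F_j$ are added to its argument. Hence $r=u+\mu H_iu$ implies $F_i(p_0u/c)=F_i(p_\mu r/c)$. Solving for $u$ and substituting back shows that $I+\mu H_i$ is a bijection, with
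\begin{equation}\label{eq:loop}
H_i^{[\mu]}r=p_\mu\Big(r+F_i\Big(\frac{p_\mu r}c\Big)\Big).
\end{equation}
Its inverse is $I-\mu H_i^{[\mu]}$, which proves (C2). Similarly, \eqref{eq:net} is equivalent to
\[
U=(I+p_0L)^{-1}(W-p_0LQ),\quad Q={\rm col}\big(F_i(p_0u_i/c)\big).
\]
In the formula for $Q$ one may replace $U$ by $(I+p_0L)^{-1}W$. This gives the unique solution as a causal function of $W$.

Taking $\mu=\lambda$ in \eqref{eq:loop} shows that the variables \eqref{eq:scat} of the pair $(u,H_iu)$ satisfy $z=F_ir$. Assumption \ref{as} now follows from \eqref{eq:Fi} and from \eqref{eq:id} applied to differences.

(ii) Let $\tilde H_i$ belong to a $\Ts$-causal correction, let $\mu>0$, and suppose that $G=\tilde H_i^{[\mu]}$ grows at most linearly. We first show that $G-H_i^{[\mu]}$ is slowly growing. Given $r$, put $u=r-\mu Gr$ and $d=\tilde H_iu-H_iu$. By (C1), $d$ is a slowly growing function of $r$. Since $u+\mu H_iu=r-\mu d$,
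\[
Gr-H_i^{[\mu]}r=d+H_i^{[\mu]}(r-\mu d)-H_i^{[\mu]}r .
\]
By \eqref{eq:Fi} and \eqref{eq:loop}, the norm of the right-hand side is at most a constant times $1+\|d\|$, as required.

Now let $\hat Gz=G(cz/p_\mu)/p_\mu$. This operator is $\Ts$-causal, and $\hat G-F-(c/p_\mu)I$ is slowly growing by \eqref{eq:loop}. Lemma \ref{lem:F}(c) gives
\begin{equation}\label{eq:lip}
\Lip\big(\tilde H_i^{[\mu]}\big)\ge\frac{p_\mu^2}c\sqrt{|\Ts|}.
\end{equation}
If $G$ does not grow at most linearly, then $\Lip(G)=\infty$ and \eqref{eq:lip} holds trivially. Taking $\mu=\mu_2$ and using Lemma \ref{lem:nec} proves \eqref{eq:lower}.

(iii) Let $\tilde H_i$ be the subsystem in question. If $\tilde b=0$, then $\Lip(\tilde H_i^{[\mu]})\le1/(\tilde\gamma+\mu)$ for $\mu>\max\{0,-\tilde\gamma\}$, by the Cauchy--Schwarz inequality. This contradicts \eqref{eq:lip} with $\Ts=(0,1]$.

If $\tilde\gamma\ge\gamma$, then \eqref{eq:id} shows that $\tilde F=\tilde H_i^{[\lambda]}/c-I$ satisfies
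\[
\|\tilde Fr-\tilde Fr'\|^2\le\|r-r'\|^2+2\tilde b/c .
\]
In particular, $\tilde H_i^{[\lambda]}$ grows at most linearly. By the first step of (ii), $\tilde F-F$ is slowly growing. Lemma \ref{lem:F}(d) gives $2\tilde b/c\ge\sigma/2$, that is, $\tilde b\ge b/2$. \hfill$\qed$
\end{pf}

The obstruction disappears when $\Ts$ is finite, and the rate in \eqref{eq:lower} is attained on complete graphs with equal weights.

\begin{thm}\label{thm:upper}
Suppose that \eqref{eq:net} satisfies Assumption \ref{as} with $\gamma>0$, and let $|\Ts|=N<\infty$. Then some bounded $\Ts$-causal correction achieves exact consensus. If the graph is complete with equal weights, the gain can be taken to be
\[
\rho=\frac{\sqrt N+1}{2(\gamma+\mu_2)} .
\]
\end{thm}
\begin{pf}
Write $\Ts=\{T_1<\dots<T_N\}$ and $T_0=0$. Take $\lambda=\mu_2$ and $\sigma=2b/c$. For $u\in\Hs$, let $r_u,z_u$ be the variables \eqref{eq:scat} of the pair $(u,H_1u)$. By \eqref{eq:id},
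\[
\|z_u-z_v\|_T^2\le\|r_u-r_v\|_T^2+\sigma .
\]
We absorb $\sigma$ by the standard device of adding orthogonal directions. Let $(\omega_u)_{u\in\Hs}$ be orthonormal vectors in an auxiliary Hilbert space. For each $k$, the map
\[
\big(P_{T_k}r_u,\sqrt{\sigma/2}\,\omega_u\big)\mapsto P_{T_k}z_u
\]
is nonexpansive. Extend it by the Kirszbraun--Valentine theorem, and let $E_k$ be the restriction of the extension to $\Hs\oplus\{0\}$. Then $\|E_kP_{T_k}r_u-P_{T_k}z_u\|^2\le\sigma/2$. Consequently,
\[
E=\sum_{k=1}^N(P_{T_k}-P_{T_{k-1}})E_kP_{T_k}
\]
is $\Ts$-causal, $\Lip(E)\le\sqrt N$, and $\|Er_u-z_u\|^2\le N\sigma/2$.

Let $E$ act entrywise on vectors of signals. For any square matrix $B$ with spectral norm $\|B\|<1$, the equation $\mathbf r+BE\mathbf r=X$ has a unique solution. Indeed, once the earlier batches of $\mathbf r$ are known, the $k$th batch is the fixed point of a contraction. For two right-hand sides, the numbers $t_k=\|\mathbf r-\mathbf r'\|_{T_k}$ satisfy
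\begin{equation}\label{eq:rec}
t_k\le t_{k-1}+\|X-X'\|_{T_k}+\|B\|t_k .
\end{equation}
The solution map is therefore $\Ts$-causal and Lipschitz.

Put $G=c(I+E)$. For $\mu\ge0$ we have $q=(\mu-\lambda)c>-\frac12$, so $|q/(1+q)|<1$. By the preceding paragraph,
\[
I+(\mu-\lambda)G=(1+q)\Big(I+\frac q{1+q}E\Big)
\]
has a $\Ts$-causal Lipschitz inverse. Use $\tilde H=G(I-\lambda G)^{-1}$ at every node. It is $\Ts$-causal and Lipschitz, and (C2) holds because
\[
I+\mu\tilde H=(I+(\mu-\lambda)G)(I-\lambda G)^{-1}.
\]
The signals $d_u=c(Er_u-z_u)$ are uniformly bounded, and $\tilde H(u-\lambda d_u)=H_1u+d_u$. Hence $\tilde H-H_1$ is bounded, and so is every $\tilde H-H_i$ by Remark \ref{rem:het}.

The symmetric matrix $K=c(L-\lambda I)$ has all its eigenvalues above $-\frac12$. Thus $B=(I+K)^{-1}K$ satisfies $\|B\|<1$. With $\mathbf r=U+\lambda Y$, the corrected network is equivalent to
\[
\mathbf r+BE\mathbf r=(I+K)^{-1}W,\qquad Y=G\mathbf r,
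\]
which proves (C3). The matrices $K$ and $B$ commute with $\Pi$. By \eqref{eq:pairs}, the $k$th batch of $\Pi E\mathbf r$ has norm at most $\|\Pi\mathbf r\|_{T_k}$. Hence \eqref{eq:rec} also holds for $t_k=\|\Pi\mathbf r\|_{T_k}$, with $2\|\Pi W\|_{T_k}$ in place of $\|X-X'\|_{T_k}$. By induction, $t_k$ is at most a constant times $\|\Pi W\|_{T_k}$. Using \eqref{eq:pairs} again,
\[
\|\Pi Y\|_{T_k}\le c(1+\sqrt N)\|\Pi\mathbf r\|_{T_k},
\]
and exact consensus follows. On a complete graph with equal weights, $K\Pi=0$. Then $\Pi\mathbf r=\Pi W$, and we may take $\rho=c(1+\sqrt N)$. \hfill$\qed$
\end{pf}

\begin{rem}
Fix $\gamma,b>0$, a complete graph with equal weights, and $\Ts$ with $|\Ts|=N$. Let $\rho_N$ be the infimum of the gains that bounded $\Ts$-causal corrections can achieve for all networks satisfying Assumption \ref{as}. Theorem \ref{thm:lower} with $\lambda=\mu_2$ and Theorem \ref{thm:upper} give
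\[
\frac{\sqrt N}{2(\gamma+\mu_2)}\le\rho_N\le\frac{\sqrt N+1}{2(\gamma+\mu_2)} .
\]
Neither bound depends on the size of the bias.
\end{rem}

For a signal with only $d$ samples the bias can be removed causally, but the cost grows with $d$. We state this in the scattering variables. If the incremental gain is to stay below a fixed level in $(1,\sqrt2)$, the worst-case cost is of the order of the bias per sample.

\begin{prop}
Let $\sigma>0$ and $\Gamma>1$.

(a) Let $f$ be a continuous map on $\mathbb R^d$, with values in a Euclidean space, such that $|f(z)-f(z')|^2\le|z-z'|^2+\sigma$. There is a map $g$ with $\Lip(g)\le\Gamma$ and
\[
|g-f|^2\le\sigma+\frac{\sigma d}{2(\Gamma^2-1)},
\]
each output of which depends only on the inputs on which the same output of $f$ depends.

(b) Let $f$ be the map \eqref{eq:f} with $N=2$, $4a^2=\sigma$ and $R=d-2$. If $\Gamma<\theta\sqrt2$, then every triangular $g$ with $\Lip(g)\le\Gamma$ satisfies
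\[
\sup|g-f|^2\ge\tfrac1{16}(\theta\sqrt2-\Gamma)^2\sigma(d-2).
\]
\end{prop}
\begin{pf}
(a) Let $g(z)=\Ex f(z+\tau\zeta)$, where $\zeta$ is a standard Gaussian vector and $\tau^2=\sigma/(2(\Gamma^2-1))$. This introduces no new dependence on the inputs, and $|g-f|^2\le\tau^2d+\sigma$. For a unit vector $h$, obtain $\zeta'$ from $\zeta$ by independently resampling its component along $h$. Differentiating the Gaussian density gives
\[
g'(z)h=\frac1{2\tau}\Ex\big[(f(z+\tau\zeta)-f(z+\tau\zeta'))\langle\zeta-\zeta',h\rangle\big].
\]
By the Cauchy--Schwarz inequality, $|g'(z)h|^2\le(2\tau^2+\sigma)/(2\tau^2)=\Gamma^2$.

(b) Letting $\delta\to0$ in Lemma \ref{lem:f}(b) gives $\Gamma\ge\theta\sqrt2-2\sup|g-f|/A$, where $A^2=\sigma R/4$. \hfill$\qed$
\end{pf}

\section{Conclusion}
This paper examined whether the residual in the consensus estimate of \cite{su2024} can be removed by well-posed corrections at the nodes. It cannot in general if the corrections are causal and slowly growing, even for a positive index and an arbitrarily small bias. For a positive index and a finite horizon, it can if the corrections work in $N$ batches, and the optimal worst-case gain on complete graphs with equal weights is asymptotic to $\sqrt N/(2(\gamma+\mu_2))$.

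The subsystems in the example are time-varying and store arbitrarily many numbers. They differ from one another only by offsets, so the obstruction lies in the bias that they share. We have not determined the optimal growth in $N$ on other graphs, nor whether causal corrections can always make the residual arbitrarily small, though not zero, at the price of a larger gain.

\begin{thebibliography}{99}

\bibitem[Alekajbaf and Scardovi(2015)]{alekajbaf2015}
M. Alekajbaf and L. Scardovi. An input-output approach to robust synchronization. In \emph{American Control Conference}, 4392--4397, 2015.

\bibitem[Arcak(2007)]{arcak2007}
M. Arcak. Passivity as a design tool for group coordination. \emph{IEEE Trans. Automat. Control}, 52(8), 1380--1390, 2007.

\bibitem[Benyamini and Lindenstrauss(2000)]{benyamini2000}
Y. Benyamini and J. Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis}, Vol.~1. American Mathematical Society, 2000.

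\bibitem[Chopra and Spong(2006)]{chopra2006}
N. Chopra and M.W. Spong. Passivity-based control of multi-agent systems. In \emph{Advances in Robot Control}, 107--134. Springer, 2006.

\bibitem[Franci et~al.(2011)]{franci2011}
A. Franci, L. Scardovi, and A. Chaillet. An input-output approach to the robust synchronization of dynamical systems with an application to the Hindmarsh--Rose neuronal model. In \emph{IEEE Conference on Decision and Control and European Control Conference}, 6504--6509, 2011.

\bibitem[Gr\"unbaum and Zarantonello(1968)]{grunbaum1968}
F. Gr\"unbaum and E.H. Zarantonello. On the extension of uniformly continuous mappings. \emph{Michigan Math. J.}, 15, 65--74, 1968.

\bibitem[Johnson and Lindenstrauss(1984)]{johnson1984}
W.B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 189--206, 1984.

\bibitem[Kirszbraun(1934)]{kirszbraun1934}
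M.D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 77--108, 1934.

\bibitem[Minty(1970)]{minty1970}
G.J. Minty. On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. \emph{Bull. Amer. Math. Soc.}, 76, 334--339, 1970.

\bibitem[Naor(2015)]{naor2015}
A. Naor. Uniform nonextendability from nets. \emph{C. R. Math. Acad. Sci. Paris}, 353, 991--994, 2015.

\bibitem[Scardovi et~al.(2010)]{scardovi2010}
L. Scardovi, M. Arcak, and E.D. Sontag. Synchronization of interconnected systems with applications to biochemical networks: An input-output approach. \emph{IEEE Trans. Automat. Control}, 55(6), 1367--1379, 2010.

\bibitem[Su et~al.(2024)]{su2024}
Y. Su, L. Su, and S.Z. Khong. On output consensus of heterogeneous dynamical networks. arXiv:2408.13939, 2024.

\bibitem[Su et~al.(2025)]{su2025}
Y. Su, S.Z. Khong, and L. Su. Passivity compensation: A distributed approach for consensus analysis in heterogeneous networks. arXiv:2509.00865, 2025.

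\bibitem[Su et~al.(2026)]{su2026}
Y. Su, J. Carrasco, I. Esnaola, and L. Su. Distributed synchronisation of heterogeneous dynamical networks with nonlinear diffusive couplings. arXiv:2605.17538, 2026.

\bibitem[Valentine(1945)]{valentine1945}
F.A. Valentine. A Lipschitz condition preserving extension for a vector function. \emph{Amer. J. Math.}, 67, 83--93, 1945.

\bibitem[van Waarde and Sepulchre(2021)]{vanwaarde2021}
H.J. van Waarde and R. Sepulchre. Kernel-based models for system analysis. arXiv:2110.11735, 2021.

\bibitem[Willems(1971)]{willems1971}
J.C. Willems. \emph{The Analysis of Feedback Systems}. MIT Press, 1971.

\end{thebibliography}
\end{document}
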